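# A Short Proof of Linear Convergence for Server and Decentralized FedAvg in the Interpolation Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Averaging (FedAvg) trains a shared model by alternating local stochastic gradient steps with averaging. The manuscript *Linear Convergence of Decentralized FedAvg for Non-Convex Objectives: The Interpolation Regime* studies it for smooth interpolating losses that satisfy the Polyak-Łojasiewicz (PL) inequality. With $T$ local steps, it bounds the number of rounds by (i) $\mathcal O(T^{3/2}\log(1/\epsilon))$ in the *Server* setting and (ii) $\mathcal O(T^2\log(1/\epsilon))$ in the *Decentralized* setting. We derive both results from three elementary inequalities and one short induction. The proof needs no PL inequality at the clients and no recursion for the drift, and it improves both counts to $\mathcal O(\log(1/\epsilon))$ uniformly in $T$. It also recovers the manuscript's explicit bounds over its full step-size ranges, under two normalizations of the constants that exclude no problem instance. Examples show that the printed bounds are false without these normalizations.

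## 1 Introduction

In federated learning, $N$ clients with local losses $\Phi_k$ cooperate to solve
$$\min_{w\in\mathbb R^d}\ \Phi(w):=\frac1N\sum_{k=1}^N\Phi_k(w).$$
FedAvg (McMahan et al., 2017) lets each client take $T$ SGD steps between communications. If one model fits every sample and $\Phi$ satisfies the PL inequality, then SGD on a single machine converges linearly (Bassily et al., 2018). The manuscript named in the abstract (Anonymous), which we call *the source*, extends this to FedAvg without assuming bounded gradients, variance or heterogeneity.

The difficulty is that the local models drift apart. The source's decentralized proof splits this drift into two parts and controls each client's loss through a local PL inequality. It then bounds past losses by future ones and solves two coupled recursions with polynomial correction factors.

These steps become unnecessary if the induction tracks *the size of the stochastic gradients*. The drift is an explicit weighted sum of past gradients. Once those lie below a geometric sequence, the triangle inequality bounds the drift. Our contributions are as follows.

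- One lemma, proved from first principles in Appendix A.2, covers both settings. Each theorem follows by substituting parameters into it.
- We recover Theorems 1 and 2 of the source with their numerical constants, using fewer hypotheses. The polynomial factor in its Theorem 2 disappears.
- The same lemma gives a step size that is independent of the number of rounds, and a round count that does not grow with $T$.
- The source's explicit bounds need the normalizations $L\ge L_{max}$ (Theorem 1) and $\mu_{min}\le\mu$ (Theorem 2), which it does not state. We show that neither can be dropped. Our $T$-independent round counts need neither.

**Related Work:** The closest works are the source and Maralappanavar et al. (2025), whose abstract states the same decentralized rate. We have not examined the latter's proof, and all numbered references and Table 1 concern the source.

Koloskova et al. (2020) combine a descent lemma with a consensus recursion and obtain linear rates for strongly convex interpolating problems. Qin et al. (2022a;b) study local and decentralized SGD for overparameterized models. Wu et al. (2024) prove a linear PL rate for the deterministic method when second-order heterogeneity is small. Huang et al. (2023) and Wang et al. (2026) prove stationarity bounds for server FedAvg without a dissimilarity assumption.

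Our ingredients are known, and the simplification lies in how they are combined. Bounding the gradient's second moment by the loss follows Bassily et al. (2018). The unrolling behind (7) is classical (Nedić & Ozdaglar, 2009). Inequality (8) slightly sharpens Lemma 5 of Huang et al. (2023), and (9) is the usual descent estimate for the averaged model (Lian et al., 2017; Koloskova et al., 2020). Comparison with a geometric sequence is the idea behind the small-gain argument of Nedić et al. (2017) and the analysis of delayed iterations (Feyzmahdavian & Johansson, 2021). The source also ends with an induction, on the loss and the drift.

Table 1: The two analyses. Here (s) is the *Server* setting and (d) the *Decentralized* setting.

| | Source | This paper |
|---|---|---|
| Lemmas about the iterates | 2 (s), 6 (d) | 1, shared |
| Local PL inequality | used | not used |
| Step-size conditions | 6 (s), 12 (d) | 2 of those (s), 3 of those (d) |
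| Growth of the round count in $T$ | $T^{3/2}$ (s), $T^2$ (d) | none |

## 2 *Server* FedAvg

All clients start from the same point $\bar w^0$. Each round has two stages.

1. `Local updates`: Client $k$ performs $T$ steps $w_k\leftarrow w_k-\eta g_k$. Here $g_k=\frac1b\sum_{j\in\mathcal B}\nabla\Phi_{k,j}(w_k)$, the batch $\mathcal B$ consists of $b$ fresh samples, and $\Phi_{k,j}$ is the loss on sample $j$.
2. `Aggregation`: The server replaces every $w_k$ by $\frac1N\sum_i w_i$.

We write $\bar w^r$ for the average of the local models after $r$ rounds.

### 2.1 Assumptions

A function is *$L$-smooth* if its gradient is $L$-Lipschitz. The model $\bar w^r$ is *$\epsilon$-accurate* if $\mathbb E\,\Phi(\bar w^r)\le\epsilon$.

**Assumption 1** (Interpolation). *The sample losses are nonnegative and vanish at a common point $w^*$.*

**Assumption 2** (PL inequality). *There is $\mu>0$ with $\|\nabla\Phi(w)\|^2\ge\mu\Phi(w)$ for all $w$.*

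**Assumption 3** (Smoothness). *Each $\Phi_{k,j}$ is $l_{max}$-smooth, each $\Phi_k$ is $M$-smooth, and $\Phi$ is $L$-smooth.* Our $M$ is the source's $L_{max}$.

**Assumption 4** (Sampling). *Samples are drawn independently, with $\mathbb E_j\Phi_{k,j}=\Phi_k$ and $\mathbb E_j\nabla\Phi_{k,j}=\nabla\Phi_k$.*

The source also assumes that every $\Phi_k$ satisfies the PL inequality with constant $\mu_{min}$. We never use this, so $\mu_{min}$ appears below only as a number in its step-size rule. We exclude the trivial case $\Phi\equiv0$ and set
$$\ell:=\frac{l_{max}}b+\Big(1-\frac1b\Big)\min\{M,l_{max}\},\qquad \eta_*(\rho):=\min\Big\{\frac1L,\ \frac{N\mu}{16L\ell},\ \frac{1-\rho}{4TM}\sqrt{\frac\mu\ell}\Big\}.$$

### 2.2 Convergence of *Server* FedAvg

The constants $\zeta_i$ keep the values and indices they have in the corresponding theorem of the source.

**Theorem 1.** *Let Assumptions 1–4 hold, and put*
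$$\zeta_1:=8L\Big(\frac{l_{max}}{bN}+\frac MN+M\Big),\qquad \zeta_4:=16L^2\Big(\frac{l_{max}}b+\frac{b-1}bM\Big).$$
*(a) Normalize $L\ge M$. If $\eta\le\min\{\mu/\zeta_1,\ (\mu/(T^3\zeta_4))^{1/2}\}$, then for all $r$,*
$$\mathbb E\,\Phi(\bar w^r)\le(1-\eta\mu/8)^r\,\Phi(\bar w^0).\tag{1}$$
*(b) If $\eta\le\eta_*(0)$, then $\mathbb E\,\Phi(\bar w^r)\le(1-\eta\mu/8)^{rT}\Phi(\bar w^0)$ for all $r$.*

Part (a) is the source's Theorem 1 with four of its six step-size conditions removed. The normalization is always available, because a smoothness constant may be increased. The source uses it implicitly in its equation (13).

**Corollary 1.** *With $\eta=\eta_*(0)$, Server FedAvg is $\epsilon$-accurate after $R$ rounds whenever*
$$R\ge\max\Big\{\frac{8L}{\mu T},\ \frac{128L\ell}{N\mu^2T},\ \frac{32M\sqrt\ell}{\mu^{3/2}}\Big\}\log\frac{\Phi(\bar w^0)}\epsilon .$$

**Effect of Local Updates:** This count falls like $1/T$ until the third term dominates, and then stays constant. For large $T$ the step size is of order $1/T$, but each of the $T$ steps contributes a contraction factor.

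**Proof Sketch of Theorem 1:** Suppose the loss and the mean squared gradients have so far stayed below fixed multiples of a geometric sequence. The drift is $\eta$ times a sum of at most $T-1$ centered gradients, so it is small. Small drift keeps the local losses comparable to the global loss, which bounds the next gradients. It also makes the averaged update nearly an SGD step on $\Phi$, which bounds the next loss. Appendices A.2 and A.3 give the full proof.

## 3 *Decentralized* FedAvg

The clients now communicate over a graph with mixing matrix $P=[p_{k,i}]$. They start from a common point $\bar w^0$, as in the source's proof, and run $R$ rounds.

1. `Local updates`: These are as in Section 2.
2. `Aggregation`: The clients simultaneously replace $w_k$ by $\sum_i p_{k,i}w_i$.

The choice $P=Q:=\frac1N\mathbf 1\mathbf 1^\top$ gives *Server* FedAvg.

### 3.1 Convergence of *Decentralized* FedAvg

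**Assumption 5** (Mixing). *$P$ is doubly stochastic and $\lambda_2:=\|P-Q\|_{op}<1$.*

For symmetric $P$, this is the second largest eigenvalue in absolute value. That is the sense in which the source uses $\lambda_2$ (Lemma 2 of its Appendix A.3).

**Theorem 2.** *Let Assumptions 1–5 hold.*

*(a) Normalize $\mu_{min}\le\mu$. Fix $\psi>\lambda_2^2/(1-\lambda_2^2)$, and put*
$$\lambda:=\Big(1+\frac1\psi\Big)\lambda_2^2,\qquad \Lambda:=\max\Big\{1-\frac{\eta\mu}8,\ \lambda\Big\},\qquad \beta:=\frac{4l_{max}\psi^2N}{(1+\psi)\mu_{min}},$$
$$L_m:=\max\{M^2,2MN\},\qquad \zeta_5:=\frac{16l_{max}MT^2}{\mu_{min}}+2L,\qquad \zeta_8:=\beta L_mNR\lambda .$$
*If $\eta\le\mu/(4\zeta_1)$, $\eta\le1/\zeta_5$ and $\eta^2T^2\zeta_8\le1$, then*
$$\mathbb E\,\Phi(\bar w^r)\le\Lambda^r\,\Phi(\bar w^0)\qquad(0\le r\le R).\tag{2}$$
*(b) If $\eta\le\eta_*(\lambda_2)$, then $\mathbb E\,\Phi(\bar w^r)\le(1-\eta\mu/8)^{rT}\Phi(\bar w^0)$ for all $r$.*

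The source's Theorem 2 imposes the three conditions in (a) and nine others. Its conclusion is
$$\mathbb E\,\Phi(\bar w^{r+1})\le\Lambda^r\big(\Lambda+4\eta^4LL_m\beta T^3\lambda^2(r+1)^2\big)\Phi(\bar w^0)\qquad(0\le r<R),\tag{3}$$
which (2) implies. The normalization is always available, because a PL constant may be decreased.

**Corollary 2.** *With $\eta=\eta_*(\lambda_2)$, Decentralized FedAvg is $\epsilon$-accurate after $R$ rounds whenever*
$$R\ge\max\Big\{\frac{8L}{\mu T},\ \frac{128L\ell}{N\mu^2T},\ \frac{32M\sqrt\ell}{(1-\lambda_2)\mu^{3/2}}\Big\}\log\frac{\Phi(\bar w^0)}\epsilon .$$

**Effect of Network Topology:** The graph enters this count only through the factor $1/(1-\lambda_2)$, and $\lambda_2=0$ gives exactly Corollary 1. The source assumes that $P$ is symmetric, which is not needed here.

**Proof Sketch of Theorem 2:** A gradient computed $m$ aggregations ago contributes to the drift with weight at most $\lambda_2^m$. The finite sum in the server argument therefore becomes a geometric series, and the induction is unchanged. Appendices A.2 and A.4 give the full proof.

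## 4 Examples

The following examples show that the normalizations correct the source's statements and are not artifacts of our method. They are verified in Appendix A.5 and play no part in the convergence proof.

***Server* FedAvg:** There is a two-client problem with $L\ll M$ that meets every printed hypothesis of the source's Theorem 1, yet the first round increases the loss. Thus (1) fails.

***Decentralized* FedAvg:** There is a least-squares problem on a uniformly weighted ring, with $L=M$ and $\mu\ll\mu_{min}$, that meets every printed hypothesis of the source's Theorem 2 and violates (3).

**Conclusion:** Under interpolation, the loss and the drift control the gradients, and past gradients control the drift. One induction around this loop proves linear convergence of FedAvg, with or without a server, using the PL inequality for the global loss alone.

## References

Anonymous. Linear convergence of decentralized FedAvg for non-convex objectives: The interpolation regime. Manuscript submitted for double-blind review.

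R. Bassily, M. Belkin, and S. Ma. On exponential convergence of SGD in non-convex over-parametrized learning. arXiv:1811.02564, 2018.

H. R. Feyzmahdavian and M. Johansson. Asynchronous iterations in optimization: New sequence results and sharper algorithmic guarantees. arXiv:2109.04522, 2021.

K. Huang, X. Li, and S. Pu. Distributed stochastic optimization under a general variance condition. arXiv:2301.12677, 2023.

A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich. A unified theory of decentralized SGD with changing topology and local updates. In *ICML*, 2020.

X. Lian, C. Zhang, H. Zhang, C.-J. Hsieh, W. Zhang, and J. Liu. Can decentralized algorithms outperform centralized algorithms? A case study for decentralized parallel stochastic gradient descent. In *NeurIPS*, 2017.

S. Maralappanavar, P. Khanduri, and B. N. Bharath. Linear convergence of decentralized FedAvg for PL objectives: The interpolation regime. *Transactions on Machine Learning Research*, 2025.

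B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. In *AISTATS*, 2017.

A. Nedić and A. Ozdaglar. Distributed subgradient methods for multi-agent optimization. *IEEE Transactions on Automatic Control*, 54(1), 2009.

A. Nedić, A. Olshevsky, and W. Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM Journal on Optimization*, 27(4), 2017.

T. Qin, S. R. Etesami, and C. A. Uribe. Faster convergence of local SGD for over-parameterized models. arXiv:2201.12719, 2022a.

T. Qin, S. R. Etesami, and C. A. Uribe. Decentralized federated learning for over-parameterized models. In *IEEE CDC*, 2022b.

Z. Wang, K. Huang, K. H. Johansson, and S. Pu. On federated averaging with partial participation under a general variance condition. arXiv:2611.14239, 2026.

T. Wu, Z. Li, and Y. Sun. The effectiveness of local updates for decentralized learning under data heterogeneity. arXiv:2403.15654, 2024.

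## A Appendix

### A.1 Notation

Number the local steps consecutively by $s=0,1,\dots$. The rows of $W_s,G_s\in\mathbb R^{N\times d}$ are the local models and the stochastic gradients at step $s$. Both algorithms read
$$W_{s+1}=P_s(W_s-\eta G_s),\qquad P_s=\begin{cases}P&\text{if }T\mid s+1,\\ I&\text{otherwise.}\end{cases}\tag{4}$$
The row averages satisfy $\bar w_{s+1}=\bar w_s-\eta\bar g_s$, and $\bar w^r=\bar w_{rT}$. We track the loss, the drift and the gradient size:
$$F_s:=\mathbb E\,\Phi(\bar w_s),\qquad D_s:=\tfrac1N\mathbb E\|(I-Q)W_s\|_F^2,\qquad H_s:=\tfrac1N\mathbb E\|G_s\|_F^2 .$$
We write $\operatorname{avg}$ for $\frac1N\sum_k$.

A nonnegative $K$-smooth function $f$ satisfies $0\le f(w-\nabla f(w)/K)\le f(w)-\|\nabla f(w)\|^2/(2K)$, so $\|\nabla f\|^2\le2Kf$. Jensen's inequality also gives $\|\nabla\Phi_k\|^2\le2l_{max}\Phi_k$. Hence, at any fixed point,
$$\mathbb E\|g_k\|^2=\tfrac1b\,\mathbb E_j\|\nabla\Phi_{k,j}\|^2+\big(1-\tfrac1b\big)\|\nabla\Phi_k\|^2\le2\ell\,\Phi_k.\tag{5}$$
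Comparing these bounds with $\mu\Phi\le\|\nabla\Phi\|^2\le\operatorname{avg}\|\nabla\Phi_k\|^2$ shows that
$$\mu\le2\min\{L,M,\ell\}.\tag{6}$$

### A.2 A Useful Lemma

**Lemma 1.** *Let Assumptions 1–5 hold, with $\eta\le1/L$ and $1-\eta\mu/8\le q\le1$. Put $\theta:=q^{T/2}$ and*
$$\tau:=\frac1\theta\Big(T-1+T\sum_{m=1}^R\Big(\frac{\lambda_2}\theta\Big)^m\Big),\qquad \kappa_1:=\frac{\eta^2\tau^2M^2\ell}\mu,\qquad \kappa_2:=\frac{\eta L\ell}{N\mu}.$$
*If $\kappa_1\le\frac18$ and $\kappa_1+\kappa_2\le\frac3{16}$, then $F_s\le q^sF_0$ for all $s\le RT$.*

*Proof:* We bound each of $D$, $H$ and $F$, and then induct.

**Drift.** Let $m(u,s):=\lfloor s/T\rfloor-\lfloor u/T\rfloor$ count the aggregations between steps $u$ and $s$. The rows of $W_0$ are equal, so unrolling (4) gives
$$(I-Q)W_s=-\eta\sum_{u<s}(I-Q)P^{m(u,s)}G_u.$$
Since $PQ=QP=Q$, the matrix $(I-Q)P^m=(I-Q)(P-Q)^m$ has operator norm at most $\lambda_2^m$, with $0^0=1$. The triangle inequality in mean square gives
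$$\sqrt{D_s}\le\eta\sum_{u<s}\lambda_2^{m(u,s)}\sqrt{H_u}.\tag{7}$$

**Gradients.** Drop the index $s$ and put $\Delta_k:=w_k-\bar w$, so that $\operatorname{avg}\Delta_k=0$. By smoothness and then Young's inequality,
$$\begin{aligned}\operatorname{avg}\Phi_k(w_k)&\le\Phi(\bar w)+\operatorname{avg}\langle\nabla\Phi_k(\bar w)-\nabla\Phi(\bar w),\Delta_k\rangle+\tfrac M2\operatorname{avg}\|\Delta_k\|^2\\&\le\Phi(\bar w)+\tfrac1{2M}\big[\operatorname{avg}\|\nabla\Phi_k(\bar w)\|^2-\|\nabla\Phi(\bar w)\|^2\big]+M\operatorname{avg}\|\Delta_k\|^2 .\end{aligned}$$
The bracket is at most $(2M-\mu)\Phi(\bar w)$. With (5), this yields
$$H_s\le2\ell\Big[\Big(2-\frac\mu{2M}\Big)F_s+MD_s\Big].\tag{8}$$

**Loss.** Condition on $W_s$. Then $\bar g$ has mean $h:=\operatorname{avg}\nabla\Phi_k(w_k)$. By independence, its variance $V:=\mathbb E\|\bar g-h\|^2$ is at most $\frac1N\operatorname{avg}\mathbb E\|g_k\|^2$. Smoothness and $\eta L\le1$ give
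$$\begin{aligned}\mathbb E\,\Phi(\bar w-\eta\bar g)&\le\Phi(\bar w)-\eta\langle\nabla\Phi(\bar w),h\rangle+\tfrac\eta2\|h\|^2+\tfrac{\eta^2L}2V\\&=\Phi(\bar w)-\tfrac\eta2\|\nabla\Phi(\bar w)\|^2+\tfrac\eta2\|h-\nabla\Phi(\bar w)\|^2+\tfrac{\eta^2L}2V .\end{aligned}$$
Apply the PL inequality and $\|h-\nabla\Phi(\bar w)\|^2\le M^2\operatorname{avg}\|\Delta_k\|^2$, and take expectations:
$$F_{s+1}\le\Big(1-\frac{\eta\mu}2\Big)F_s+\frac{\eta M^2}2D_s+\frac{\eta^2L}{2N}H_s.\tag{9}$$
By (6), the coefficients of $F_s$ in (8) and (9) are nonnegative.

**Induction.** Let $a_s:=q^sF_0$. We claim that
$$F_s\le a_s\qquad\text{and}\qquad H_u\le4\ell a_u\quad\text{for all }u<s.$$
This is trivial for $s=0$. Suppose it holds for some $s<RT$.

In (7), at most $T-1$ indices $u$ have $m(u,s)=0$, and at most $T$ have any other given value $m\le R$. Moreover $s-u\le(m+1)T$, so $\sqrt{a_u}\le\theta^{-m-1}\sqrt{a_s}$. Therefore
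$$D_s\le4\eta^2\tau^2\ell\,a_s=4\kappa_1\mu\,a_s/M^2 .$$
Since $\kappa_1\le\frac18$, we have $MD_s\le\frac\mu{2M}a_s$, and (8) gives $H_s\le4\ell a_s$. Finally, (9) gives
$$F_{s+1}\le\Big(1-\frac{\eta\mu}2+2\eta\mu(\kappa_1+\kappa_2)\Big)a_s\le\Big(1-\frac{\eta\mu}8\Big)a_s\le a_{s+1}.\qquad\square$$

### A.3 Proof of Theorem 1

Here $P=Q$ and $\lambda_2=0$. Part (b) and Corollary 1 are special cases of Theorem 2(b) and Corollary 2, proved below.

For (a), take $q^T=1-\eta\mu/8$. Since $\zeta_1\ge8L(\ell/N+M)$, the condition $\eta\le\mu/\zeta_1$ and (6) give $\kappa_2\le\frac18$ and $\eta\le\frac1{4L}$. In particular $\theta^2\ge\frac34$, so $\tau^2\le\frac43(T-1)^2\le T^3$. As $L\ge M$, we have $\zeta_4\ge16M^2\ell$, and the second condition gives $\kappa_1\le\frac1{16}$. Lemma 1 applies for every $R$ and yields (1). $\square$

### A.4 Proof of Theorem 2

**Part (a).** Take $q^T=\Lambda$, which is allowed because $1-\eta\mu/8\le\Lambda<1$. As in A.3, the condition $\eta\le\mu/(4\zeta_1)$ gives $\kappa_2\le\frac1{32}$ and $\eta\le\frac1{16L}$. Hence $\Lambda\ge\frac{63}{64}$ by (6). It remains to show that $\kappa_1\le\frac18$.

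The ratio $x:=\lambda_2/\sqrt\Lambda$ satisfies $x^2\le\psi/(1+\psi)$, so $\sum_{m\ge1}x^{2m}\le\psi$. By Cauchy–Schwarz,
$$\sum_{m=1}^Rx^m\le1+x\sum_{m=1}^{R-1}x^m\le1+x\sqrt{R\psi}.$$
Since $2T-1\le T^2$, it follows that
$$\tau\le\tfrac{64}{63}\big(T^2+T\lambda_2\sqrt{R\psi}\big).$$
From $\mu_{min}\le\mu$ and $\ell\le l_{max}$ we get $\zeta_5\ge16\ell MT^2/\mu$ and $\zeta_8\ge4N^2M^2\ell\lambda_2^2R\psi/\mu$. The other two step-size conditions therefore give
$$\eta T^2M\sqrt{\frac\ell\mu}\le\frac1{16}\sqrt{\frac\mu\ell}\le\frac{\sqrt2}{16},\qquad \eta T\lambda_2\sqrt{R\psi}\;M\sqrt{\frac\ell\mu}\le\frac1{2N}.$$
The second quantity is at most $\frac14$ if $N\ge2$. It vanishes if $N=1$, since then $\lambda_2=0$. Thus
$$\sqrt{\kappa_1}\le\tfrac{64}{63}\big(\tfrac{\sqrt2}{16}+\tfrac14\big)<0.35<\tfrac1{\sqrt8},$$
and Lemma 1 yields (2). $\square$

**Part (b).** Take $q=1-\eta\mu/8$ and any $R$. The definition of $\eta_*$ and (6) give $\eta\le1/L$, $\kappa_2\le\frac1{16}$ and $\eta\mu T\le1-\lambda_2$. By Bernoulli's inequality, $\theta\ge q^T\ge1-(1-\lambda_2)/8$. Summing the geometric series,
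$$\tau\le\frac T{\theta-\lambda_2}\le\frac{8T}{7(1-\lambda_2)},\qquad\text{so}\qquad\kappa_1\le\Big(\frac27\Big)^2<\frac18 .$$
Lemma 1 gives the claim. Corollary 2 follows from $(1-\eta\mu/8)^{RT}\le e^{-\eta\mu RT/8}$. $\square$

### A.5 Details of the Examples

In both examples $d=2$, each client holds one sample, and $b=1$. Asymptotic notation refers to an integer $n\to\infty$.

***Server* FedAvg.** Let $n$ be a perfect square. In polar coordinates $(\varrho,\vartheta)$, give two clients the losses
$$\Phi_\pm=\varrho^2(2\pm\sin\phi),\qquad\phi=n(\vartheta+\log\varrho)-\pi/4,\qquad\Phi_\pm(0)=0 .$$
Then $\Phi=2\|w\|^2$, so $L=4$ and $\mu=8$. The gradients are $\mathcal O(n\varrho)$, and the Hessians are uniformly $\mathcal O(n^2)$ off the origin. We may therefore take $M=l_{max}=\mathcal O(n^2)$. The derivative of $\Phi_\pm$ along a level curve of $\phi$ has size $\sqrt2\,\Phi_\pm/\varrho\ge\sqrt{2\Phi_\pm}$, so the local PL inequalities hold with $\mu_{min}=2$.

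Take $\eta=n^{-5}$ and $T=n^{5/2}$. Then $\eta M^2\to0$ and $\eta^2T^3M\to0$, so all six conditions of the source's Theorem 1 hold for large $n$.

Start at $w^0=(1,0)$ and put $v=(1,1)$. During the first round, the iterates stay within $\mathcal O(\eta Tn)=o(1/n)$ of $w^0$. Uniformly on that ball,
$$\nabla\Phi_\pm=\pm n\big(v/\sqrt2+o(1)\big),\qquad\nabla^2\Phi_\pm=\pm n^2\big(vv^\top/\sqrt2+o(1)\big).$$
After $t$ steps, each client's gradient has therefore changed by $-\eta tn^3(v+o(1))$. Summing over $t$ and averaging,
$$\bar w^1=w^0-4\eta Tw^0+\tfrac12\eta^2T^2n^3\big(v+o(1)\big)=w^0+n^{-2}\big(v/2+o(1)\big).$$
Hence $\Phi(\bar w^1)>\Phi(w^0)$ for large $n$. $\square$

***Decentralized* FedAvg.** Let $n$ be even, and set
$$N=n^{10},\qquad T=1,\qquad R=n^{19},\qquad\eta=n^{-35},\qquad\delta=n^{-17},\qquad\sigma:=\eta R=n^{-16}.$$
Use a ring with weight $1/3$ on each node and its two neighbors. Let $\Phi_k(w)=\frac12w^\top A_kw$ with $A_k=z_kz_k^\top$, where $z_k=(1,2\delta)$ on one half-ring and $z_k=(2,-\delta)$ on the other. Then $\operatorname{avg}A_k=\frac52\operatorname{diag}(1,\delta^2)$. Valid constants are $L=M=l_{max}=5$, $\mu=5\delta^2$ and $\mu_{min}=2$.

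Choose $\psi=2/(1-\lambda_2^2)=\mathcal O(N^2)$, so that $\beta=\mathcal O(N^3)$ and $L_m=\mathcal O(N)$. The twelve conditions of the source's Theorem 2 hold once $\eta/\delta^2$, $\eta^2N^5R$ and $\eta^4N^4R^3$ are small, and all three tend to zero. The bound (3) would then give
$$\Phi(\bar w^R)/\Phi(w^0)\le1+\mathcal O(\eta^4N^4R^2)=1+\mathcal O(n^{-62}).\tag{10}$$

Start at $w^0=(-\delta^2,1)$, and let $e=(1,0)$. The initial gradients $c_k=A_kw^0$ equal $2\delta e+\mathcal O(\delta^2)$ on the first half-ring and $-2\delta e+\mathcal O(\delta^2)$ on the second. Hence $\operatorname{avg}A_kc_k=-3\delta e+\mathcal O(\delta^2)$.

The displacements $y_k^r=w_k^r-w^0$ obey
$$y_k^{r+1}=\sum_ip_{k,i}\big((I-\eta A_i)y_i^r-\eta c_i\big).$$
Since $\|I-\eta A_i\|_{op}\le1$, they are $\mathcal O(\sigma\delta)$ for $r\le R$. Unrolling then gives
$$y_k^r=-\eta\sum_{j=1}^r\sum_i(P^j)_{k,i}\,c_i+\mathcal O(\sigma^2\delta).$$
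A walk with transition matrix $P$ and at most $R$ steps has mean absolute displacement at most $\sqrt R$. From a uniform start, it ends in the other half-ring with probability $\mathcal O(\sqrt R/N)=o(1)$. Thus $\operatorname{avg}A_ky_k^r=3\eta r\delta e+o(\sigma\delta)$, uniformly in $r\le R$.

Since $\nabla\Phi(w^0)=\frac52\delta^2(-1,1)$ and $\delta=o(\sigma)$,
$$\bar w^R-w^0=-\sigma\nabla\Phi(w^0)-\eta\sum_{r<R}\operatorname{avg}A_ky_k^r=-\tfrac32\sigma^2\delta\,e+o(\sigma^2\delta).$$
By convexity and $\Phi(w^0)=(\frac54+o(1))\delta^2$,
$$\frac{\Phi(\bar w^R)}{\Phi(w^0)}\ge1+\frac{\langle\nabla\Phi(w^0),\bar w^R-w^0\rangle}{\Phi(w^0)}=1+(3+o(1))\,n^{-49}.$$
This contradicts (10) for large $n$. $\square$
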